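# Optimal Two-Sided Confidence Bounds for the Bayes Error Rate without Tail Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a confidence interval for the Bayes error rate between two Lipschitz or Hölder densities on $\mathbb R^d$. It is valid with no assumption on supports or tails, and its length adapts to the unknown densities through an explicit functional. For every sample size $N$, every failure probability in $(e^{-N},1/8]$ and every profile of level-set volumes, this functional is optimal up to a constant factor, even among procedures that know one of the two densities.

## 1. Introduction

The Bayes error rate is the benchmark for every classifier, so it is natural to ask how tightly a finite sample can bracket it. For class densities $p,q$ we study $\mathcal B(p,q)=\int\min(p,q)$, which is twice the least misclassification probability under equal priors.

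Some regularity is necessary (Antos et al., 1999). For Lipschitz densities on an interval, Honorio & Jaakkola (2013, Theorem 5) bracket $\mathcal B$ with probability $1-\delta$ to within $\mathcal O(N^{-1/4}\log^{1/2}(N/\delta))$. Their extension to unbounded variables needs a known tail bound for both classes. Singh & Póczos (2014) later obtained exponential concentration for plug-in estimators of smooth functionals on a cube.

Since $\mathcal B=1-\frac12\|p-q\|_1$, the sharpest related results concern $L_1$ norms. In Gaussian white noise on an interval, Lepski et al. (1999) estimate the $L_1$ norm of an $s$-Hölder function at rate $(N\log N)^{-s/(2s+1)}$. Han, Jiao & Mukherjee (2020) show that this is optimal over larger Besov classes, and Kania et al. (2025) study the related tolerant testing problem. The closest work to ours is Jiao et al. (2018). For a known discrete $q$, and under conditions linking $N$ to the alphabet, they find the minimax root mean squared error $\sum_j\min(q_j,\sqrt{q_j/(N\log N)})$. For densities on $\mathbb R^d$, distribution-dependent rates are known for goodness-of-fit testing (Balakrishnan & Wasserman, 2019; Chhor & Carpentier, 2021). The optimal dependence on $\delta$ has been studied in other problems by Ma et al. (2024) and Kim (2026).

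Our first result is an interval that needs no tail information. Theorem 9 gives an estimate and an error bar, both computed from the data, that are valid for all Hölder densities on $\mathbb R^d$. The error bar is at most a constant times an explicit functional $\mathcal R(q)$.

Our second result is that this functional is the right one (Theorem 13 and Corollary 14). To illustrate, take Lipschitz densities on the line and write $t=\log(1/\delta)$. On an interval, and for every $q$ with $\int q^{1/3}<\infty$, the optimal width has order

$$\sqrt{t/N}+N^{-1/3}\log^{-2/3}\big(e+N^{1/3}/t\big).$$

Power tails produce five regimes (Table 1). For a Cauchy class and fixed $\delta$, the optimal width has order $N^{-1/4}(\log N)^{-3/4}\log\log N$. The truncation bound of Honorio & Jaakkola (2013, Theorem 6) gives $N^{-1/12}$ there. A single procedure attains all of these widths.

The method uses bins whose size follows the local density, as in Patschkowski & Rohde (2016) and the goodness-of-fit papers above. Unbiased estimation of an analytic approximation, clipping, and lower bounds by moment matching come from Lepski et al. (1999), Cai & Low (2011) and Wu & Yang (2016). Approximation in square-root coordinates is due to Jiao et al. (2018). We add an extrapolation that reaches below the bin size at a controlled cost in variance, an estimate of the remaining bias, and an approximation order that varies with both the density and $\delta$.

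## 2. Preliminaries

Fix $d\ge1$ and $0<s\le1$. The Lipschitz case is $s=1$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $s,d$ unless stated otherwise.

**Definition 1.** *A function $f$ is $K$-Hölder if $|f(x)-f(y)|\le K\|x-y\|_\infty^s$ for all $x,y$. The set of $K$-Hölder probability densities on $\mathbb R^d$ is denoted by $\Sigma(K)$.*

We observe $N$ independent draws from each of $p,q\in\Sigma(K)$. Throughout, $e^{-N}<\delta\le1/8$ and

$$t=\log\frac1\delta,\quad A=\sqrt{\frac Nt},\quad \alpha=\frac{s}{2s+d},\quad \eta=\frac12+\frac{d}{2(s+d)},\quad \rho=K^{\frac d{s+d}}N^{-\frac s{s+d}}.$$

Thus $A>1$ and $At=N/A=\sqrt{Nt}$.

**Definition 2.** *For $v\ge0$ let*

$$\ell(v)=\log\big(e+A(1+v)^{\alpha-1}\big),\qquad \psi(v)=\min\big\{v,\ v^{1/2}\ell(v)^{-\eta},\ v^\alpha\ell(v)^{\alpha-1}\big\}.$$

*For a nonnegative function $q$, define*

$$\mathcal R(q)=\sqrt{t/N}+\rho\int_{\mathbb R^d}\psi\big(q(x)/\rho\big)\,dx.\tag{1}$$

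The function $\psi$ is nondecreasing, and $\psi(2v)\lesssim\psi(v)$.

We work with the rescaled density $g(x)=\rho^{-1}q\big((NK)^{-1/(s+d)}x\big)$, and define $f$ from $p$ in the same way. These functions are $1$-Hölder with integral $N$. With $\Psi(g)=\int\psi(g)$,

$$N\mathcal B(p,q)=\int\min(f,g),\qquad N\mathcal R(q)=\sqrt{Nt}+\Psi(g).\tag{2}$$

A *cube of depth $i\ge0$* is a cell of the grid of side $h_i=2^{-i}A^{1/(s+d)}$. For a constant $\epsilon\in(0,1]$, fixed in Lemma 6, put

$$r_i=h_i^s,\quad \nu_i=h_i^{s+d},\quad k_i=1+\epsilon i,\quad \omega_i=\sqrt{k_ih_i^d},\quad u_i=\frac{r_i\nu_i}{k_i},\quad \tau_i=u_ih_i^d=\frac{\nu_i^2}{k_i},$$

and $\gamma_i(v)=\min(v,\sqrt v/\omega_i)$. Cubes of depth $i$ will be used where $g$ is about $u_i$, with an approximation of order $k_i$ and error $\gamma_i$.

Let $I\ge1$ be the first index with $\nu_I\le k_I$. For $i\le I$, with constants independent of $\epsilon$,

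$$\begin{gathered}\omega_i\sqrt{u_i}=\nu_i=(k_iu_i)^{1-\alpha},\qquad \omega_ir_i/\sqrt{u_i}=k_i,\qquad \omega_i\gtrsim k_i^\eta,\\ \nu_i>k_i\ \text{ and }\ u_i>r_i\quad(i<I),\\ \nu_I\asymp k_I,\qquad u_I\asymp r_I,\qquad \omega_I\asymp k_I^\eta\asymp k_I/\sqrt{r_I}.\end{gathered}\tag{3}$$

Also $4\le\tau_{i-1}/\tau_i\lesssim1$. Since $\nu_{I-1}>1$, we have $I\le1+\log_2A$ and $k_I\le3\log N$. The next lemma connects these scales to $\psi$.

**Lemma 3.** *If $i\le I$ and $0\le v\lesssim u_i$, then $v/\nu_i\lesssim\psi(v)\lesssim r_i/k_i$. If moreover $i=I$, then $\psi(v)\asymp\gamma_I(v)$.*

*Proof.* Since $(1+v)^{1-\alpha}\lesssim\nu_i=A2^{-i(s+d)}$, we have $\ell(v)\gtrsim k_i$. Hence $\psi(v)\lesssim u_i^\alpha k_i^{\alpha-1}=r_i/k_i$, and $\psi(v)\lesssim\gamma_I(v)$ when $i=I$.

For the lower bounds, let $v>0$ and $\lambda=u_i/v\gtrsim1$. From $Av^{\alpha-1}=2^{i(s+d)}(k_i\lambda)^{1-\alpha}$ we get $\ell(v)\lesssim k_i\sqrt\lambda$. By (3), each of $1$, $\sqrt v\,\ell(v)^\eta$ and $(v\ell(v))^{1-\alpha}$ is then $\lesssim\nu_i$. Their maximum is $v/\psi(v)$.

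When $i=I$, we also have $\ell(v)\le\log(e+A)\lesssim k_I$. Therefore $\sqrt v/\omega_I\lesssim\sqrt v\,\ell(v)^{-\eta}$ and

$$\sqrt v/\omega_I\lesssim v^\alpha u_I^{1/2-\alpha}/\omega_I=v^\alpha k_I^{\alpha-1}\lesssim v^\alpha\ell(v)^{\alpha-1}.\qquad\square$$

## 3. Bayes error rate

Until Theorem 9, $f,g$ are nonnegative $1$-Hölder functions with integrals at most $N$. We observe independent Poisson processes $X,Y,Y'$ with intensities $f,g,g$. For a cube $W$, write $G_W=\int_Wg$ and $B_W=\int_W\min(f,g)$.

### 3.1. Single Bin

We begin with a variance identity, a form of the Fock space isometry for Poisson processes (Last & Penrose, 2017). For a bounded complex function $\kappa$, let $X^{[m]}$ be the sum of $\kappa(x_1)\cdots\kappa(x_m)$ over ordered $m$-tuples of distinct points of $X$, with $X^{[0]}=1$. Define $Y^{[n]}$ likewise. For an entire function $\Theta(u,v)=\sum a_{mn}u^mv^n$, put

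$$U[\Theta,\kappa]=\sum_{m,n}a_{mn}X^{[m]}Y^{[n]}.$$

This sum has finitely many nonzero terms almost surely.

**Proposition 4.** *Suppose $\Theta$ has exponential type. Let $m_f=\int\kappa f$ and $\sigma_f^2=\int|\kappa|^2f$, and similarly for $g$. If $Z_1,Z_2$ are independent standard complex Gaussians, then*

$$\mathbb EU=\Theta(m_f,m_g),\qquad \mathbb E|U|^2=\mathbb E|\Theta(m_f+\sigma_fZ_1,\ m_g+\sigma_gZ_2)|^2.$$

*Proof.* Let $P_\theta=\prod_{x\in X}(1+\theta\kappa(x))=\sum_m\theta^mX^{[m]}/m!$. The Poisson generating functional gives $\mathbb EP_\theta=e^{\theta m_f}$ and

$$\mathbb EP_\theta\overline{P_{\theta'}}=e^{\theta m_f+\overline{\theta'm_f}+\theta\overline{\theta'}\sigma_f^2}=\mathbb E\,e^{\theta(m_f+\sigma_fZ_1)}\,\overline{e^{\theta'(m_f+\sigma_fZ_1)}}.$$

Comparing coefficients and using independence proves the claim for polynomials. In general, Cauchy's estimates show that $\sum|a_{mn}||u|^m|v|^n$ grows at most exponentially. So the Taylor polynomials of $\Theta$ converge in the Gaussian $L^2$ space. The corresponding statistics then converge in $L^2$, and almost surely to $U$. □

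Next we approximate both the minimum and the size of the approximation error by entire functions. Square roots are principal.

**Proposition 5.** *Let $\omega>0$ and $\gamma(v)=\min(v,\sqrt v/\omega)$. There are entire functions $\Phi,\Gamma$ of exponential type, with real coefficients and vanishing on $\{v=0\}$, such that for $u,v\ge0$,*

$$|\Phi(u,v)-\min(u,v)|\lesssim\gamma(v),\qquad\Gamma(u,v)\asymp\gamma(v).\tag{4}$$

*Moreover, for $\Theta\in\{\Phi,\Gamma\}$, $a\ge0$, $b>0$ and complex $u,v$,*

$$|\Theta(u,v)-\Theta(a,b)|\lesssim e^{7D}\gamma(b)\Big(1+\frac{|v|}b\Big),\qquad D=\omega|\sqrt u-\sqrt a|+\omega|\sqrt v-\sqrt b|.\tag{5}$$

*Proof.* Let $w(x)$ be the probability density proportional to $(\sin x/x)^6$. For complex $z$ we have $|w(z)|\lesssim e^{6|\Im z|}(1+|\Re z|)^{-6}$. Let $\phi_0$ be the convolution of $\min(x^2,y^2)$ with $w(x)w(y)$, and let $\chi_0=|\cdot|*w$. Put

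$$\phi(x,y)=\phi_0(x,y)-\phi_0(x,0),\qquad\chi(x,y)=\chi_0(y)-\chi_0(0).$$

Both are entire and even in each variable. The gradient of $\min(x^2,y^2)$ is at most $2|y|$ almost everywhere. With $E=e^{6|\Im x|+6|\Im y|}$, it follows that

$$|\nabla\phi|+|\nabla\chi|\lesssim(1+|y|)E,\qquad|\phi|+|\chi|\lesssim|y|^2E.\tag{6}$$

For $|y|\le1$, the second bound uses the maximum principle for $\phi/y^2$ and $\chi/y^2$.

For real arguments, the same gradient bound gives $|\phi-\min(x^2,y^2)|\lesssim1+|y|$. By (6) this improves to $\min(y^2,|y|)$. Since $\chi_0''=2w\geq 0$ and $w(0)>0$, we also have $\chi\asymp\min(y^2,|y|)$.

Set $\Phi(u,v)=\omega^{-2}\phi(\omega\sqrt u,\omega\sqrt v)$, and define $\Gamma$ from $\chi$ in the same way. Evenness makes these functions entire, and (4) follows. For (5), integrate the first bound of (6) along a segment if $\omega\sqrt b\ge1$, and use the second bound otherwise. □

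Fix a cube $W$ of depth $i\le I$, and drop the subscript $i$. Let $u^\circ=u_i$ if $i<I$, and $u^\circ=0$ if $i=I$. Put $J=\lceil k\rceil$.

For $x\in W$, let $\pi_{x,j}$ be the uniform density on the dyadic subcube of side $2^{-j}h$ containing $x$. Write $f_j(x)=\int\pi_{x,j}f$ and $g_j(x)=\int\pi_{x,j}g$. The fine averages $f_J,g_J$ have small bias but are too noisy to use directly. We reach them by extrapolating in a complex parameter $z$:

$$\kappa_{x,z}=\pi_{x,0}+\sum_{j=1}^Jz^j(\pi_{x,j}-\pi_{x,j-1}),\qquad T(z)=\int_WU\big[\Theta(\cdot+u^\circ,\cdot+u^\circ),\kappa_{x,z}\big]\,dx.$$

This is a random real polynomial in $z$. Let $T_\Theta$ be the sum of its coefficients of degree at most $M=\lceil C_1k\rceil$. Define

$$\widehat B_W=T_\Phi-u^\circ|W|,\qquad\widehat\Gamma_W=T_\Gamma.$$

Their errors will be measured by

$$\mu=G_W+u^\circ|W|,\qquad\gamma_W=\int_W\gamma(g_J+u^\circ),\qquad S_W=\mu/\nu+\gamma_W.$$

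By concavity, $\gamma_W\le\min(\mu,\sqrt{\mu/k})$. Since $\mu\ge\tau$ when $i<I$, this gives

$$\gamma_W\le\mu/\nu+\nu,\qquad\text{and}\qquad\gamma_W\le\mu/\nu\ \text{ if }i<I.\tag{7}$$

Note also that $G_W\le AS_W$.

**Lemma 6.** *The constants $C_1$ and $\epsilon$ can be chosen so that*

$$|\mathbb E\widehat B_W-B_W|\lesssim S_W,\qquad c\gamma_W-\frac\mu{2\nu}\le\mathbb E\widehat\Gamma_W\lesssim S_W,\qquad\operatorname{Var}\widehat B_W+\operatorname{Var}\widehat\Gamma_W\lesssim AS_W.$$

*Proof.* Let $a=f_0+u^\circ$ and $b=g_0+u^\circ=\mu/|W|$. If $b=0$, all the quantities vanish, so assume $b>0$. Until the last step, no constant depends on $\epsilon$.

Write $f^z(x)=\int\kappa_{x,z}f$ and $g^z(x)=\int\kappa_{x,z}g$. By Proposition 4,

$$F(z):=\mathbb ET(z)=\int_W\Theta(f^z+u^\circ,g^z+u^\circ),\qquad F(0)=|W|\,\Theta(a,b).$$

Since $|f_j-f_{j-1}|\le r2^{-s(j-1)}$, and likewise for $g$, we have $|f^z-f_0|+|g^z-g_0|\lesssim r$ for $|z|\le2^{s/2}$. We will use the inequality

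$$|\sqrt{a+y}-\sqrt a|\le\min\big(|y|^{1/2},|y|/\sqrt a\big),\qquad y\in\mathbb C,\tag{8}$$

whose right side is subadditive in $|y|$. By (3), that side is $\lesssim k/\omega$ when $|y|\lesssim r$: use its second term if $i<I$, and its first if $i=I$. The same holds with $b$ in place of $a$.

*Bias.* On $|z|=2^{s/2}$, inequality (5) applies with $D\lesssim k$. There $|\kappa_{x,z}|\le e^{Ck}/|W|$, so $|g^z|\le e^{Ck}b$. By (3), $|W|\gamma(b)\lesssim k\mu/\nu$. Hence $|F(z)-F(0)|\le e^{Ck}\mu/\nu$ on this circle. For large $C_1$, Cauchy's estimates give

$$|\mathbb ET_\Theta-F(1)|\le\sum_{m>M}2^{-sm/2}e^{Ck}\frac\mu\nu\le\frac\mu{2\nu}.$$

At $z=1$ we have $f^z=f_J$ and $g^z=g_J$. Thus (4) gives the claim about $\mathbb E\widehat\Gamma_W$. It also shows that $\mathbb E\widehat B_W$ is within $CS_W$ of $\int_W\min(f_J,g_J)$.

On each finest subcube, $\min(f_J,g_J)$ exceeds the average of $\min(f,g)$ by an amount between $0$ and $\min(g_J,r2^{-sJ})$. This amount is $\lesssim\gamma(g_J+u^\circ)$. Indeed $r2^{-sJ}\lesssim r/k^2$, while $\gamma(u^\circ)=r/k$ if $i<I$ and $\omega^{-2}\asymp r/k^2$ if $i=I$.

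*Variance.* On $|z|=2^{-d-1}$ we have $|\kappa_{x,z}|\le2/|W|$. Hence $\sigma_f^2\le4a/|W|$ and $\sigma_g^2\le4b/|W|$. Apply Proposition 4 to the shifted $\Theta$ minus the constant $\Theta(a,b)$. By (8), the Gaussian arguments satisfy (5) with

$$D\le Ck+2\sqrt k\,(|Z_1|+|Z_2|),\qquad|v|/b\le2+2|Z_2|/\sqrt\mu.$$

Since $|W|^2\gamma(b)^2\le\min(\mu,\mu^2)$, Minkowski's inequality yields

$$\mathbb E|T(z)-F(0)|^2\le e^{Ck}|W|^2\gamma(b)^2(1+1/\mu)\le2e^{Ck}\mu.$$

Extracting the coefficient of degree $m$ by Cauchy's formula multiplies the $L^2$ bound by $2^{(d+1)m}$. This also justifies taking expectations coefficientwise above. Summing over $m\le M$ gives $\operatorname{Var}T_\Theta\le e^{C_2k}\mu$.

Finally, choose $\epsilon=\min\{1,(s+d)\log2/C_2\}$. Then $e^{C_2k}\lesssim2^{i(s+d)}=A/\nu$, so $\operatorname{Var}T_\Theta\lesssim AS_W$. □

Clipping turns these two moments into exponential moments. Let $m_W=\min(X(W),Y(W))$, and let $\widetilde B_W$ be the projection of $\widehat B_W$ onto $[m_W-2A,m_W+2A]$. For a constant $\Lambda\ge2$, let $\widetilde\Gamma_W$ be the projection of $\widehat\Gamma_W$ onto $[-\Lambda A,\Lambda A]$, and put

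$$\widetilde S_W=\big(Y(W)+u^\circ|W|\big)/\nu+\widetilde\Gamma_W.$$

**Lemma 7.** *For a large enough $\Lambda$ and a small enough $c_0>0$,*

$$\mathbb Ee^{\pm(\widetilde B_W-B_W)/(2A)}\le e^{CS_W/A},\qquad\mathbb Ee^{c_0\widetilde S_W/A}\le e^{CS_W/A},\qquad\mathbb Ee^{-c_0\widetilde S_W/A}\le e^{-cS_W/A}.$$

*Proof.* We repeatedly use $(y-L)_+\le y^2/(4L)$ for $L>0$.

Let $m=\min(\int_Wf,G_W)$ and $\xi=m_W-m$. Thinning the count with the larger mean places $m_W$ between two Poisson variables of mean $m$. Therefore

$$\mathbb E\xi^2\le2G_W,\qquad\mathbb E\cosh(\xi/A)-1\le2\big(e^{G_W/A^2}-1\big).$$

The Hölder condition gives $0\le m-B_W\le\nu\le A$. So the interval of radius $2A$ centered at $m_W-B_W$ contains $[\xi-A,\xi+A]$ and lies inside $[\xi-3A,\xi+3A]$.

Let $\zeta=\widehat B_W-\mathbb E\widehat B_W$, and let $\zeta'$ be its projection onto that interval. Projections are contractions, so Lemma 6 gives $|\widetilde B_W-B_W-\zeta'|\lesssim S_W$. Moreover,

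$$|\zeta'-\zeta|\le\frac{(\zeta-\xi)^2}{4A},\qquad|\zeta'-\xi|\le\min(|\zeta-\xi|,3A),\qquad\mathbb E(\zeta-\xi)^2\lesssim AS_W.$$

In particular $|\mathbb E\zeta'|\lesssim S_W$. From $e^y\le1+y+2(\cosh y-1)$ and the convexity of $\cosh$,

$$\mathbb Ee^{\pm\zeta'/(2A)}\le1+\frac{|\mathbb E\zeta'|}{2A}+\mathbb E\Big[\cosh\frac\xi A-1\Big]+\mathbb E\Big[\cosh\frac{\zeta'-\xi}A-1\Big]\le e^{CS_W/A}.$$

This proves the first claim.

Now let $\theta=\mathbb E\widehat\Gamma_W$ and $V=\widehat\Gamma_W-\theta$. We have

$$\min(\theta,\Lambda A/2)+\min(V,\Lambda A/2)\le\widetilde\Gamma_W\le|\theta|+\max(V,-\Lambda A).$$

By Lemma 6,

$$\frac\mu{2\nu}+c\min(\gamma_W,A)-\frac{CS_W}\Lambda\le\mathbb E\widetilde S_W\lesssim S_W.$$

By (7), $S_W\le2\mu/\nu+\min(\gamma_W,A)$. So a large $\Lambda$ gives $\mathbb E\widetilde S_W\asymp S_W$.

The variable $\widetilde S_W$ is a constant, plus a Poisson variable with weight $1/\nu\lesssim1$, plus a variable bounded by $\Lambda A$. Both random terms have variance $\lesssim AS_W$. Cauchy–Schwarz therefore gives $\log\mathbb Ee^{\lambda(\widetilde S_W-\mathbb E\widetilde S_W)}\lesssim\lambda^2AS_W$ for $|\lambda|\le c/A$. Take $\lambda=\pm c_0/A$ with $c_0$ small. □

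### 3.2. Unbounded Domain

The bins are chosen from $Y'$. Start with all cubes of depth $0$. Split a cube $Q$ of depth $i<I$ into its $2^d$ children if $Y'(Q)<\tau_i$, and keep it otherwise. Cubes of depth $I$ are kept. Call the resulting partition $\mathcal W$, and put $S=\sum_{W\in\mathcal W}S_W$.

**Lemma 8.** *For $t'>0$, with probability at least $1-2e^{-t'}$ we have $S\lesssim\Psi(g)+N/A+At'$.*

*Proof.* Call a cube $Q$ *heavy* if it has depth $0$ and $G_Q>\tau_0$, or depth $i\ge1$ and $G_Q>2\tau_{i-1}$. Call it *light* otherwise.

*Heavy bins.* By (7), those of depth $0$ contribute at most $4N/A$.

A heavy cube of depth $i\ge1$ has $S_Q\lesssim G_Q$. On it, $g\ge(G_Q-\nu_i)/|Q|\ge u_i$, because $\tau_{i-1}>\nu_i$. Lemma 3 then gives $\int_Q\psi(g)\gtrsim\tau_i/\nu_i\gtrsim1$. So there are $\lesssim\Psi(g)$ heavy cubes at each such depth.

Such a cube belongs to $\mathcal W$ only if $Y'(Q)<G_Q/2$, an event of probability at most $e^{-G_Q/8}$. Let $H_i$ be the sum of $G_Q1[Y'(Q)<G_Q/2]$ over heavy cubes of depth $i$. By independence,

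$$\log\mathbb Ee^{H_i/16}\lesssim\Psi(g)e^{-\tau_{i-1}/8}.$$

Since $\tau_{i-1}\ge4^{I-i}$, Hölder's inequality gives $\log\mathbb E\exp\big(\sum_{i=1}^IH_i/(16I)\big)\lesssim\Psi(g)/I$. As $I\lesssim A$, we obtain $\sum_iH_i\lesssim\Psi(g)+At'$ with probability at least $1-e^{-t'}$.

*Light bins.* On a light cube of depth $i$ we have $g\lesssim u_i$. If $i<I$, then $S_Q\lesssim\tau_i/\nu_i$, and Markov's inequality gives $\mathbb P(Q\in\mathcal W)\le G_Q/\tau_i$. The expected contribution of all light bins is thus at most a constant times

$$\sum_{i\le I}\ \sum_{Q\text{ light, depth }i}\frac{G_Q}{\nu_i}\ +\sum_{Q\text{ light, depth }I}\gamma_Q.$$

The first sum is $\lesssim\Psi(g)$. Indeed, at each $x$ the terms $g(x)/\nu_i$ increase geometrically in $i$, and the largest one present is $\lesssim\psi(g(x))$ by Lemma 3.

For the second sum, $g$ oscillates by $\lesssim\omega_I^{-2}$ on each finest subcube. Hence either $g\ge g_J/2$ throughout that subcube, or $g\lesssim\omega_I^{-2}$ and $\gamma_I(g)\asymp g$ throughout. It follows that $\gamma_Q\lesssim\int_Q\gamma_I(g)\lesssim\int_Q\psi(g)$.

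By (7), a light bin of depth $i$ has $S_Q\lesssim\nu_i\le|Q|r_0$. So the light bins inside one cube of depth $0$ contribute at most $CA$. These contributions are independent and nonnegative, with total mean $\lesssim\Psi(g)$. By the Chernoff bound, their sum is $\lesssim\Psi(g)+At'$ with probability at least $1-e^{-t'}$. □

We can now prove the main result.

**Theorem 9.** *There are randomized statistics $\widehat{\mathcal B}$ and $\widehat\varepsilon$, computed from the two samples and from $s,K,\delta$, such that for all $p,q\in\Sigma(K)$, with probability at least $1-\delta$,*

$$\widehat{\mathcal B}-\widehat\varepsilon\le\mathcal B(p,q)\le\widehat{\mathcal B}+\widehat\varepsilon\qquad\text{and}\qquad\widehat\varepsilon\le C\,\mathcal R(q).\tag{9}$$

*The constant $C$ depends only on $s$ and $d$.*

*Proof.* If $t>N/18$, report the interval $[0,1]$. Otherwise rescale the observations as in Section 2, and draw three independent Poisson numbers of mean $N/4$. Use them as the sizes of disjoint subsamples, $X$ from the first class and $Y,Y'$ from the second.

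We run out of observations with probability at most $2e^{-N/6}\le\delta/2$. Off this event, the subsamples agree with independent Poisson processes of intensities $f/4,g/4,g/4$. Apply the preceding construction to these processes, noting that $\Psi(g/4)\le\Psi(g)$.

Let $\widetilde B=\sum_{W\in\mathcal W}\widetilde B_W$ and $\widetilde S=\sum_{W\in\mathcal W}\widetilde S_W$. These sums have finitely many nonzero terms. Indeed, a bin of depth below $I$ contains a point of $Y'$, and a bin of depth $I$ contributes zero unless it contains a point of $Y$.

Given $Y'$, the bins are independent. So the bounds of Lemma 7 multiply, with Fatou's lemma covering the infinite partition. Put $t'=t+\log12$. By Markov's inequality, with probability at least $1-4e^{-t'}$,

$$|\widetilde B-N\mathcal B/4|\lesssim S+At,\qquad S\lesssim\widetilde S_++At,\qquad\widetilde S\lesssim S+At.$$

Lemma 8 gives $S\lesssim\Psi(g)+\sqrt{Nt}$ outside a further event of probability $2e^{-t'}$. Set

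$$\widehat{\mathcal B}=4\widetilde B/N,\qquad\widehat\varepsilon=C'(\widetilde S_++At)/N,$$

with $C'$ a large constant. Then (9) follows from (2), and the total failure probability is at most $\delta/2+6e^{-t'}=\delta$. □

### 3.3. Bounded Domain

The last term in the definition of $\psi$ gives

$$\mathcal R(q)\le\sqrt{t/N}+\rho^{1-\alpha}\,\ell(\|q\|_\infty/\rho)^{\alpha-1}\int q^\alpha.\tag{10}$$

We use this to cover the setting of Honorio & Jaakkola (2013, Theorem 5), in which the densities need not vanish at the boundary.

**Theorem 10.** *There is a randomized estimator such that, for all $K$-Hölder densities $p,q$ on $[0,1]^d$, with probability at least $1-\delta$ we have $|\widehat{\mathcal B}-\mathcal B(p,q)|\le C_{s,d,K}\,\varepsilon_{N\delta}$, where*

$$\varepsilon_{N\delta}=\sqrt{t/N}+N^{-\alpha}\log^{\alpha-1}\big(e+N^{1-2\alpha}/t\big).\tag{11}$$

*Proof.* Let $\chi(y)=(1-|y-\frac12|)_+$. For $x\in[0,1]$ we have $\chi(x)+\chi(-x)+\chi(2-x)=1$. Independently replace each coordinate $x$ of each observation by $y\in\{x,-x,2-x\}$, chosen with probability $\chi(y)$.

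The new densities are the reflections of $p$ and $q$ multiplied by $\prod_j\chi(y_j)$, so $\mathcal B$ is unchanged. They are supported in $[-\frac12,\frac32]^d$, bounded by $1+K$, and belong to $\Sigma(K+d(1+K))$. Apply Theorem 9 and (10), using $\rho^{1-\alpha}\asymp N^{-\alpha}$ for fixed $K$. □

## 4. Lower bound

Fix $q\in\Sigma(K/2)$. Estimators in this section may be randomized and may know $q$, so the second sample is irrelevant. Say that $\varepsilon$ is *unattainable at $q$* if, for every estimator, some $p\in\Sigma(K)$ that vanishes wherever $q$ does satisfies

$$\mathbb P\big(|\widehat{\mathcal B}-\mathcal B(p,q)|\ge\varepsilon\big)>\delta.$$

We first account for the parametric term in (1).

**Proposition 11.** *The accuracy $c\sqrt{t/N}$ is unattainable at $q$.*

*Proof.* Let $\zeta(x)=\operatorname{sign}(x_1-m)\min(q(x),K|x_1-m|^s)$. By continuity we can choose $m$ so that $\int\zeta=0$. The function $\zeta$ is $2K$-Hölder.

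We claim that $\int|\zeta|\ge1/6$. Fix the other coordinates, let $y$ be the value of $q$ at $x_1=m$, and put $b=(y/K)^{1/s}$. Where $|x_1-m|\ge b$, we have $|\zeta|\ge2q/3$. On the remaining interval $y/2\le q\le3y/2$, so $|\zeta|$ integrates to at least $by/2$ and $q$ to at most $3by$. This proves the claim.

Take $p_0=q$ and $p_1=q+\lambda\zeta$ with $\lambda=\frac14\sqrt{t/N}$. Both lie in $\Sigma(K)$, their Bayes error rates differ by at least $\lambda/12$, and $\mathrm{KL}(p_1\|p_0)\le\lambda^2$. The two error probabilities of any test sum to at least $\frac12e^{-N\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2). Here this is at least $\frac12\delta^{1/16}>2\delta$, so $\lambda/24$ is unattainable. □

The next statement is of the type used by Jiao et al. (2018). We give a direct construction that also fixes the mean.

**Proposition 12.** *For $0<a\le1/2$ and an integer $L\ge1$, there are random variables $V_0,V_1\in[0,1]$ with mean $a$ and equal moments up to order $L$, such that*

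$$\mathbb E|V_1-a|-\mathbb E|V_0-a|\gtrsim\min(a,\sqrt a/L).$$

*Proof.* Fix a real Schwartz function $w$ with $w(0)=1$ whose Fourier transform vanishes on $[-1,1]$. Put $y_0=\arcsin\sqrt a$, $n=\max(2L,C/\sqrt a)$ and $m(y)=w(n(y-y_0))$. Let $\sigma$ be the image of the signed measure $m''(y)\,dy$ under $x=\sin^2y$. Since $n\ge2L$, it annihilates polynomials of degree at most $L$.

The second derivative of $|\sin^2y-a|$ is a bounded function plus point masses $2\sin2y_0$ at $\pm y_0+\pi\mathbb Z$. These points are at least $2y_0$ apart. Integrating by parts twice gives, for large $C$,

$$\int|x-a|\,d\sigma=2\sin(2y_0)\big(1+\mathcal O(1/(n^2a))\big)+\mathcal O(1/n)\ge\sqrt a.$$

From $\sin^2y\le2a+2(y-y_0)^2$ we also get $\int(1+x/a)\,d|\sigma|\le C'n$.

The positive and negative parts of $\sigma/(C'n)$ therefore have a common mass $m_0\le1/2$ and a common first moment $m_1\le a/2$. Add to each an atom of mass $1-m_0$ at $(a-m_1)/(1-m_0)\in[0,1]$. The results are the laws of $V_1$ and $V_0$. □

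To state the lower bound, let

$$\underline q(x)=\inf\Big\{q(y):\ \|y-x\|_\infty\le\Big(\frac{3\log N}{NK}\Big)^{1/(s+d)}\Big\}.$$

**Theorem 13.** *For every $q\in\Sigma(K/2)$, the accuracy $c\,\mathcal R(\underline q)$ is unattainable at $q$. The constant $c>0$ depends only on $s$ and $d$.*

*Proof.* Rescale $q,\underline q$ to $g,\underline g$, so that $g$ is $\frac12$-Hölder. Build a partition as in Section 3.2, but now split a cube when $G_Q<2\tau_i$. On a bin of depth $i<I$ we have $g\ge2u_i-r_i\ge u_i$. On a bin of depth $i\ge1$ we have $g\lesssim u_i$.

On bins of depth $0$, $\psi(g)\le g^\alpha\le g/A$. They contribute at most $N/A$ to $\Psi(\underline g)$, and we leave them unchanged. We also leave unchanged the bins with $v_W:=\inf_Wg=0$.

*Priors.* For any other bin $W$, drop the depth subscript and put

$$\varphi_W(x)=\big(2\operatorname{dist}_\infty(x,W^c)/h\big)^s,\qquad a=\min(1/2,\,16v_W/r),\qquad L=\lceil C_3k\rceil.$$

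Under prior $j\in\{0,1\}$, draw $\theta_W=r(V_j-a)/16$ independently across bins, with $V_j$ from Proposition 12. The function $f=g+\sum_W\theta_W\varphi_W$ is nonnegative and $\frac34$-Hölder.

We have $\int_W\min(f,g)=G_W-(\theta_W)_-\int\varphi_W$. Since $\mathbb E\theta_W=0$, the mean of this integral under prior $0$ exceeds its mean under prior $1$ by an amount $\Delta_W$ with

$$\nu\min(a,\sqrt a/L)\lesssim\Delta_W\le G_W.\tag{12}$$

At depths below $I$ we have $a=1/2$, so $\Delta_W\gtrsim|W|r/k$. At depth $I$ we have $a\asymp v_W/r$, so $\Delta_W\gtrsim|W|\gamma_I(v_W)$. On every bin of depth $I$, $\underline g\le v_W$, because $h_I^{s+d}\le k_I\le3\log N$. Lemma 3 now gives

$$\Psi(\underline g)\lesssim\sqrt{Nt}+\Delta,\qquad\Delta=\sum_W\Delta_W\le N.\tag{13}$$

At the cost of a factor two in $\Delta$, we perturb only finitely many bins. By Proposition 11 and (13), we may assume $\Delta\ge C_4At$ for any fixed constant $C_4$.

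*Indistinguishability.* Observe a Poisson process of intensity $8f$. On $W$, let $\mathcal L_\theta$ be its likelihood ratio with respect to the intensity $8(g+r\varphi_W)$. Under this reference law,

$$\mathbb E\mathcal L_\theta\mathcal L_{\theta'}=e^{y(\theta)y(\theta')},\qquad y(\theta)=(\theta-r)\Big(8\int_W\frac{\varphi_W^2}{g+r\varphi_W}\Big)^{1/2}.$$

The integral is at most $k/r^2$. This follows from $g\ge u_i$ at depths $i<I$, and from $\nu_I\le k_I$ at depth $I$. Hence $|y|\le\sqrt{10k}$, and $y$ is an affine function of $V_j$ with slope at most $\sqrt{10k}$.

The $m$-th moments of $y$ under the two priors thus agree for $m\le L$. For $m>L$, comparison with the value at $V_j=0$ shows that they differ by at most $2ma(10k)^{m/2}$. Bounding the total variation distance between the two mixtures on $W$ by half their $L^2$ distance gives

$$\mathrm{TV}_W\le a\Big(\sum_{m>L}\frac{m^2(10k)^m}{m!}\Big)^{1/2}\le ae^{-L}\le\min\Big(\frac12,\frac{G_W}{8A^2}\Big)$$

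for large $C_3$. The last step uses $a\lesssim G_W/\tau_i$ and $\tau_i/A^2=4^{-i(s+d)}/k_i$. Couple the bins independently. The error probabilities of any test between the priors then sum to at least

$$\prod_W(1-\mathrm{TV}_W)\ge e^{-N/(4A^2)}=\delta^{1/4}.\tag{14}$$

*Separation.* Let $b_j$ be the mean of $\int\min(f,g)$ under prior $j$, so that $b_0-b_1=\Delta$. The variables $\theta_W\int\varphi_W$ and their negative parts are bounded by $A$ in absolute value. By (12), their second moments are at most $\nu^2a\lesssim\nu L\Delta_W\lesssim A\Delta_W$. By Bernstein's inequality,

$$\Big|\int f-N\Big|\le\frac\Delta8,\qquad\Big|\int\min(f,g)-b_j\Big|\le\frac\Delta8,$$

except with probability $4e^{-c\Delta/A}$. This is at most $\delta^3$ for large $C_4$.

On this event, $Nf/\int f$ is the rescaling of some $p\in\Sigma(K)$ that vanishes wherever $q$ does, and $|N\mathcal B(p,q)-b_j|\le\Delta/4$. The process has at least $7N$ points on average, so it supplies $N$ independent draws from $p$ except with probability $e^{-4N}\le\delta^3$.

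If $\Delta/(4N)$ were attainable, choosing the $b_j$ nearest to $N\widehat{\mathcal B}$ would give a test whose errors sum to at most $2(\delta+2\delta^3)<\delta^{1/4}$. This contradicts (14). The theorem follows from (2) and (13). □

## 5. Discussion

**Implications.** Say that Theorem 9 is *sharp at $q$* if $c\,\mathcal R(q)$ is unattainable at $q$.

**Corollary 14.** *Let $q\in\Sigma(K/2)$. For all $N$ and all $e^{-N}<\delta\le1/8$:*

1. *If $q$ is a nonincreasing function of $\|x\|_\infty$ or of $\|x\|_2$, then Theorem 9 is sharp at $q$, with constants depending only on $s,d$.*
2. *For arbitrary $q$, the same holds at a density $q^*\in\Sigma(K/2)$ whose level sets have the same volumes as those of $q$, and $\mathcal R(q^*)=\mathcal R(q)$.*
3. *If $\int q^\alpha<\infty$, then Theorem 9 is sharp at $q$ and $\mathcal R(q)\asymp\varepsilon_{N\delta}$, with constants depending also on $q,K$.*
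4. *If $q(x)\asymp(1+\|x\|_\infty)^{-d/\beta}$ with $0<\beta<1$, then Theorem 9 is sharp at $q$, with constants depending also on $q,K$. For fixed $\delta$ and $N\to\infty$, the order of $\mathcal R(q)$ is given in Table 1.*

*Table 1.* Optimal width for power tails, with $\lambda=(\log N/N)^{s/(s+d)}$. The Cauchy law has $\beta=1/2$.

| Tail | Optimal width |
|---|---|
| $\beta<\alpha$ | $\lambda^{1-\alpha}/\log N$ |
| $\beta=\alpha$ | $\lambda^{1-\alpha}$ |
| $\alpha<\beta<1/2$ | $\lambda^{1-\beta}/\log N$ |
| $\beta=1/2$ | $\lambda^{1/2}\log\log N/\log N$ |
| $\beta>1/2$ | $(\lambda/\log^2N)^{1-\beta}$ |

*Proof.* By Theorem 13, sharpness follows from $\mathcal R(q)\lesssim\mathcal R(\underline q)$.

(1) Use the relevant norm, and let $h=\sqrt d\,(3\log N)^{1/(s+d)}$. For $\|x\|\ge h$ we have $\underline g(x)\ge g(2x)$. So the region $\|x\|\ge2h$ contributes at most $2^d\Psi(\underline g)$ to $\Psi(g)$. On the remaining ball, $\underline g\ge g/2$ if $g(0)\ge(3h)^s$. Otherwise that ball contributes $\lesssim h^{s+d}\lesssim\log N\lesssim\sqrt{Nt}$.

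(2) Let $\{q^*>v\}$ be the centered open cube with the volume of $\{q>v\}$. Apply the Brunn–Minkowski inequality to

$$\{q>v\}+[-h,h]^d\subset\{q>v-Kh^s/2\}.$$

It shows that lowering the level by $Kh^s/2$ increases the half-side of a nonempty level cube by at least $h$. Thus $q^*\in\Sigma(K/2)$, and part 1 applies. The functional (1) depends only on the volumes of level sets.

(3) The bound $\mathcal R(q)\lesssim\varepsilon_{N\delta}$ is (10). For large $N$, $\underline q$ exceeds a fixed $v>0$ on a fixed ball, and $\rho\psi(v/\rho)$ has the order of the second term of (11). For bounded $N$, all the quantities have order one.

(4) Here $\underline q\asymp q$, which gives sharpness. For fixed $\delta$ we have $\ell(q(x)/\rho)\asymp\log N$ uniformly in $x$. The integral term of (1) therefore has the order of

$$\int_0^1\min\Big\{v,\ \frac{\sqrt{v\lambda}}{\log N},\ \frac{v^\alpha\lambda^{1-\alpha}}{\log N}\Big\}\,v^{-\beta-1}\,dv.$$

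Splitting at $\lambda/\log^2N$ and at $\lambda$ gives the table. □

Part 2 says that, among bounds depending on $q$ through the volumes of its level sets, (9) cannot be improved beyond a constant factor at any profile. Part 3 shows that Theorem 10 is optimal whenever $\Sigma(K/2)$ contains a density supported in the unit cube.

**Algorithmic complexity.** Only bins that contain an observation need to be processed. Each has $2^{dJ}=N^{\mathcal O(1)}$ finest subcubes, and the statistics $X^{[m]}/m!$ and $Y^{[n]}/n!$ are elementary symmetric polynomials. Given the Taylor coefficients of the shifted $\Phi$ and $\Gamma$, the procedure takes a number of arithmetic operations polynomial in $N$ for fixed $s,d$.

**Tighter bounds.** The logarithmic gain in (11) necessarily fades as the confidence grows. Suppose that a bound $e_N+C\sqrt{t/N}$ held on the cube for all $\delta$, with $K$ large enough for Theorem 10 to be optimal. Taking $t=\theta N^{1-2\alpha}$ with a small constant $\theta$ in part 3 forces $e_N\gtrsim N^{-\alpha}$. So no bound of this additive form is optimal at all confidence levels.

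**Concluding Remarks.** The constants have not been optimized, and the procedure requires $s$ and $K$. Theorems 9 and 13 may differ at an individual density whose low-density part consists of spikes narrower than $(\log N/(NK))^{1/(s+d)}$. We have not determined the optimal width at such densities. Smoothness $s>1$ is also left open.
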